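# Connectionist Model Generation under Worst-Case Unit Failure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural-symbolic systems are expected to keep reasoning when parts of them are destroyed. For the first-order core method, this has been observed experimentally, with random damage followed by retraining. We prove worst-case guarantees without retraining. Our cores are deep networks of saturated-linear units with shortcut connections and exact real arithmetic. A failed hidden unit outputs 0, and input and output units do not fail. For a ground program of size $L$ and an embedding of fixed dimension $m$, we construct a core with $O(L\log L)$ hidden units which computes the meaning function exactly after an adversary has removed a fraction $\Omega(1/m)$ of them. For non-degenerate programs, no core achieves the fraction $1/m$. If a counter of constant size is kept on additional input and output units, then any fixed positive fraction of the hidden units suffices, for example any one percent. The damaged network is then exact in all but a bounded number of steps, and it generates the model of an acyclic first-order program up to the chosen level. The constructions extend to arbitrary Boolean circuits.

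*Key words:* Connectionist Model Generation, Neural-Symbolic Integration, Fault Tolerance, First-Order Logic Programs

## 1. Introduction

One of the main reasons for storing logical knowledge in a neural network is robustness. Deleting a single clause can change the meaning of a program completely, whereas a network is supposed to distribute its knowledge so that no unit is indispensable. The strongest form of this idea goes back to Lashley [12]: any sufficiently large part should be able to do the work of the whole.

The core method [8,9] represents a logic program by a feed-forward network which computes its meaning function. Models are generated by iterating this network. In [1], Bader, Hitzler and Hölldobler made the method constructive for first-order programs, using an embedding of interpretations into an $m$-dimensional Cantor set. They also removed a random third of the hidden units during training and found that further training repaired the damage. They single out the combination of robustness and reasoning as a remarkable feature of their system.

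This experiment leaves open whether the knowledge survives in the network, since the lost parts are learned again from the teacher. In the constructions of [1,8], each hidden unit is responsible for one region of the input space or for one clause. Guarding such a unit against $e$ failures by replication takes $e+1$ copies. Hence the fraction of units which may be lost in the worst case tends to zero as the program grows.

We show that this fraction need not tend to zero. A core of almost linear size can remain exact after the worst-case loss of a constant fraction of its hidden units, and the best possible fraction is of order $1/m$. With a small counter in the recurrent loop, the fraction can be brought arbitrarily close to 1. The Cantor embedding is what makes this possible. It compresses an interpretation, a program and an unfinished computation into a few real numbers, which units anywhere in the network can read and continue to work on.

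After the preliminaries in Section 2, the results are stated in Section 3. Section 4 contains the basic construction, Section 5 its extension to massive damage, and Section 6 the lower bounds. Open problems and earlier work are discussed in Sections 7 and 8, and Section 9 concludes.

## 2. Technical Preliminaries

### 2.1. *Logic Programs*

We use the terminology of [1]. The *meaning function* $T_P$ of a program $P$ maps an interpretation $I$ to the set of heads of those ground clauses whose bodies are true in $I$. Its fixed points are the *supported models*. The Herbrand universe is assumed to be infinite.

Fix an integer $b\ge3$ and a bijection $\|\cdot\|$ from the ground atoms to $\mathbb N^+\times\{1,\dots,m\}$. If $\|A\|=(l,i)$, then $l$ is the *level* and $i$ the *dimension* of $A$. The embedding of [1] is given by
$$\iota(I)_i=\sum_{A\in I,\ \|A\|=(l,i)}b^{-l}.$$
Its range is $\mathfrak C^m$, where $\mathfrak C=\{\sum_{l\ge1}\beta_lb^{-l}\mid\beta_l\in\{0,1\}\}\subseteq[0,\frac12]$.

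**Definition 1** *Let $Q$ be a finite non-empty ground program, and let $n$ be the greatest level occurring in it. The* size *$L$ of $Q$ is $mn$ plus the number of occurrences of atoms in $Q$. The function $f_Q:\mathfrak C^m\to\mathfrak C^m$ is defined by $f_Q(\iota(I))=\iota(T_Q(I))$. We call $Q$* non-degenerate *if the values of $f_Q$ whose components are all positive do not lie in a common affine hyperplane.*

A finite first-order program $P$ is called *acyclic* here if, in each ground clause, all body atoms precede the head in the lexicographic order of the pairs $(l,i)$. We write $P_n$ for the set of its ground clauses with heads of level at most $n$.

**Example 2** The running example of [1] consists of the clauses $e(0)$, $\ e(s(X))\leftarrow o(X)$ and $o(X)\leftarrow\neg e(X)$. It is acyclic for $\|e(s^j(0))\|=(j+1,1)$ and $\|o(s^j(0))\|=(j+1,2)$. In $T_{P_n}(I)$, the $2n-1$ atoms of level at most $n$ other than $e(0)$ can take arbitrary truth values. Thus $P_n$ is non-degenerate for $n\ge2$. ⋆

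The following facts are standard (see [1,9]).

**Lemma 3** *An acyclic program $P$ has a unique supported model $M$, and $P_n$ has size $O(|P|\,mn)$. Starting from any interpretation, $mn$ or more applications of $T_{P_n}$ yield the set $M_n$ of those atoms of $M$ which have level at most $n$.*

**Proof** Only finitely many atoms precede a given head, so every variable of a clause occurs in its head. Hence each clause has at most one ground instance per head, which gives the size bound. By induction on $j$, a fixed point of $T_P$ has exactly one possible value on the $j$-th atom. For $j\le mn$, the iteration produces this value from the $j$-th step on. □

### 2.2. *Artificial Neural Networks*

A unit forms an affine combination of its inputs, called its *potential*, and applies an activation function to it. Unless stated otherwise, this is the saturated-linear function $\sigma(r)=\min(1,\max(0,r))$.

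**Definition 4** *A* core *consists of input units, hidden units $1,\dots,N$ and output units. A hidden unit may read the input units and all earlier hidden units. An output unit may read all input and hidden units. A hidden unit which* fails *outputs $0$. The core computes a function $f$ on $\mathfrak C^m$* despite $e$ failures *if its output is exactly $f(x)$ for every $x\in\mathfrak C^m$ and every set of at most $e$ failed hidden units.*

Failure is thus the removal of a hidden unit, as in the experiment of [1]. The network is not told which units have failed, and its weights never change. The *recurrent network* of a core copies the outputs to the inputs after every step.

## 3. The Core Method under Unit Failure

Throughout, $Q$ is a finite ground program of size $L$. Our first theorem says that the price of tolerating one more failure does not depend on the program.

**Theorem 5** *There is an absolute constant $c$ with the following property. For every $m$ and $Q$ there is a number $t=O(L\log L)$ such that, for every $e\ge0$, some core with at most $cm(t+e)$ hidden units computes $f_Q$ despite $e$ failures. The constant in the bound on $t$ depends only on $m$.*

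For $e=t$, the core has $O(L\log L)$ hidden units, and any fraction $1/(2cm)$ of them may be removed. This fraction is optimal up to the constant.

**Theorem 6** *Let $Q$ be non-degenerate. Suppose that a core, with arbitrary activation functions in its hidden units, computes $f_Q$ despite $e$ failures. Then it has*

(i) *at least $m(e+1)$ hidden units,*

(ii) *a path through at least $e+1$ hidden units, and*

(iii) *at least $e(e+1)/2$ connections between hidden units.*

Our cores have linear depth and quadratically many connections, and parts (ii) and (iii) show that Theorem 5 requires both. Part (i) shows that the multi-dimensional embedding, introduced in [1] to gain precision, is paid for in robustness.

The bound $1/m$ concerns cores which are never wrong. It disappears if the recurrent network may lose a bounded number of steps.

**Theorem 7** *For every $m$ and $0<\varepsilon<1$ there are constants $C$ and $R$, polynomial in $1/\varepsilon$ for fixed $m$, such that the following holds for every $Q$. There is a core with $N\le CL\log L$ hidden units and fewer than $R$ additional pairs of input and output units, called the* counter*. Start its recurrent network on any embedded interpretation, with the counter set to $0$. Assume that some set of at least $\varepsilon N$ hidden units never fails, while all other hidden units may fail in arbitrary steps. Then all but fewer than $R$ steps of the infinite run map the current input $x$ exactly to $f_Q(x)$. The exceptional steps output $\iota(\emptyset)$.*

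The core does not depend on the set of survivors, and neither $C$ nor $R$ depends on the program. Combining the theorem with Lemma 3 gives a guarantee for reasoning.

**Corollary 8** *Fix an acyclic program $P$ and $0<\varepsilon<1$. For every $n\ge 2$ there is a recurrent network with $O(n\log n)$ hidden units and a counter of constant size which, under the assumptions of Theorem 7, outputs $\iota(M_n)$ in all but at most $Rmn$ steps.*

**Proof** Take $Q=P_n$ (if $P_n$ is empty, there is nothing to compute). The output is $\iota(M_n)$ whenever at least $mn$ steps have been made and none of the last $mn$ was exceptional. □

## 4. Tolerating a Constant Fraction of Failures

### 4.1. *The Underlying Intuition*

No hidden unit will be assigned to a clause or to an atom. Each unit has one of a small number of *roles*, and the weight between two units depends only on their roles. A unit therefore sees the vector $U$ which lists, for each role, the total output of the earlier units with this role. We use $U$ as the state of a computation.

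The weights will be such that in every non-final state exactly one role has a positive potential. The next working unit with this role performs the next step, and all units in between stay silent. A failed unit is silent too, so it merely postpones the step. The difficulty is that a unit contributes a single number. It cannot both update a register and advance the control, and the computation may be interrupted for a long time between any two units. Every half-finished state must therefore be safe.

The construction has four steps: (i) Translate $Q$ into a stack program. (ii) Run the stack program on a fixed flowchart. (iii) Turn the flowchart into a system of roles. (iv) Construct the core.

### 4.2. *The Construction*

*Translate $Q$ into a stack program:* Following [16], we regard $\sum_l\beta_lb^{-l}\in\mathfrak C$ as a stack with top bit $\beta_1$. We use $m$ input stacks, which initially hold the components of $x$. There are also $m$ output stacks, a main stack and two auxiliary stacks, all initially $0$.

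An *operation* either moves one bit from the main stack to another stack or back, or it acts on the main stack alone. In the latter case it pushes $0$, drops the top bit, duplicates it, or replaces the two top bits by their NAND. A *stack program* is a finite sequence of operations, without branching. It computes $f$ if the output stacks finally hold $f(x)$. Simulations of the following kind are well known (compare [15]).

**Lemma 9** *The function $f_Q$ is computed by a stack program of length $O(L\log L)$. A Boolean circuit of fan-in two with $L$ inputs and gates is evaluated by a stack program of length $O(L\log^2L)$.*

**Proof** A list of bits on top of the main stack can be replaced by any prescribed list of copies of them in $O(\ell\log\ell)$ operations, where $\ell\ge2$ bounds both lengths. We call this *rearranging*. First move the bits to an auxiliary stack and move them back one by one, duplicating or dropping each as required. Then apply radix sort. A pass distributes the bits over the two auxiliary stacks, according to one binary digit of their target positions, and moves both piles back. The order within each pile is preserved, so $\lceil\log_2\ell\rceil$ passes suffice.

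For $f_Q$, move $n$ bits from each input stack to the main stack. Rearrange them into one bit per body literal, and move this list to an auxiliary stack. Choose the order so that the bits become available clause by clause, grouped by heads of decreasing level. For each atom of level at most $n$, in this order, evaluate the disjunction of its bodies on the main stack and move the result to the output stack of its dimension. The evaluation takes $O(L)$ operations in total.

For a circuit, order the gates topologically. Suppose that the at most $2\ell$ values entering a segment of $\ell$ gates lie on top of the main stack. We replace them by the values of these gates recursively: rearrange, treat the first half, rearrange, and treat the second half. The length satisfies $s(\ell)\le s(\lceil\ell/2\rceil)+s(\lfloor\ell/2\rfloor)+O(\ell\log\ell)$, which gives the claim. □

From now on, $f$ is any function computed by a stack program of length $s\ge1$.

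*Run the stack program on a fixed flowchart:* A *flowchart* has finitely many real registers, all initially $0$, and finitely many instructions of three kinds.

- A *reflection* $z\leftarrow g-z$ has one successor. Here $g$ is an affine function of $x$ and of the registers other than $z$.
- A *test* is applied to a register whose content lies in $\mathfrak C$. The top bit selects one of two successors.
- The instruction *stop* ends the computation.

Reflections will be used in two ways only. If $z=0$, a reflection *loads* $z$ with $g$. If $g$ has the same value as $z$, it *clears* $z$. With an empty register $z^*$, an assignment $z\leftarrow az+a'$ with constants $a\ne0$ and $a'$ takes four reflections, in the manner of [3]:

1. Load $z^*$ with $az+a'$.
2. Clear $z$, using $g=(z^*-a')/a$.
3. Load $z$ with $z^*$.
4. Clear $z^*$, using $g=z$.

Pushing a bit $\beta$ is the assignment $z\leftarrow(z+\beta)/b$. Popping is a test, followed by $z\leftarrow bz-\beta$ on the branch for $\beta$.

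Let $u_1,\dots,u_m$ be a basis of $\mathbb R^m$. Our flowchart begins with $m$ *read instructions*, which load registers $z_i$ with $u_i\cdot x$. These registers are never changed again, and no other instruction refers to $x$. Next, the input stacks are loaded with the components of $x$, which are linear combinations of the $z_i$.

There are $O(m)$ operations. We encode them, together with an end marker, by binary words of equal length. One further stack is loaded with the constant which encodes the stack program. The flowchart now enters a loop. A binary tree of pops reads one code word, the corresponding operation is carried out by pops and pushes, and control returns to the root. The end marker leads to *stop*.

This flowchart has the following properties.

(F1) It has $O(m)$ instructions. Only their coefficients depend on the basis and on the stack program.

(F2) It stops after $O(s)$ instructions, with $f(x)$ on the output stacks. The constant depends only on $m$.

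(F3) The numbers of executed reflections and of executed tests do not depend on $x$.

(F4) All registers stay bounded, uniformly in $x$.

Property (F3) holds because the numbers of pops and pushes of an operation do not depend on the bits involved.

*Turn the flowchart into a system of roles:* The next notion describes how the vector $U$ evolves.

**Definition 10** *A* role system *is a finite set of roles together with an affine potential $r_a(U,x)$ for each role $a$, where $U$ has one component $U_a$ per role. A* run *on $x$ is a finite sequence of states starting at $U=0$. In each state except the last, exactly one role $a$ has positive potential. This role is called* due*, and the next state is obtained by adding $\sigma(r_a(U,x))$ to $U_a$. In the last state no potential is positive.*

By (F4) we can choose $0<\eta\le\frac12$ such that $|\eta z|\le\frac1{16}$ for all register contents $z$ which occur. A reflection $v$ gets three roles, called $\mathit{act}(v)$, $\mathit{confirm}(v)$ and $\mathit{leave}(v)$. A test $v$ gets the roles $\mathit{branch}(v,\beta)$ and $\mathit{leave}(v,\beta)$ for $\beta=0,1$. Each leave role points to the corresponding successor. The instruction *stop* gets no roles.

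For an instruction $v$, let $\varphi_v$ be the sum of the $U_a$ over the leave roles pointing to $v$, minus the sum over the leave roles of $v$, plus $1$ if $v$ is the first instruction. This function indicates where the control is. For reflections and tests, respectively, put
$$\psi_v=U_{\mathit{confirm}(v)}-U_{\mathit{leave}(v)},\qquad \psi_{v,\beta}=U_{\mathit{branch}(v,\beta)}-U_{\mathit{leave}(v,\beta)}.$$
A register $z$ is represented by
$$Z=\sum_v\Big(U_{\mathit{act}(v)}-\tfrac12U_{\mathit{confirm}(v)}\Big),$$
where $v$ ranges over the reflections of $z$.

Let $w=\frac1{b(b-1)}$ and $d=\frac1b-w$. The two halves of $\mathfrak C$ lie in $[0,w]$ and $[\frac1b,\frac1b+w]$, and $d\ge w$ because $b\ge3$. Put $\theta_0(z)=(\frac1b-z)/d$ and $\theta_1(z)=(z-w)/d$. Then $\theta_\beta(z)\in[1,2]$ if $z\in\mathfrak C$ has top bit $\beta$, and $\theta_\beta(z)\le0$ if it has the other top bit.

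For an instruction $v$ on the register $z$, the potentials are
$$\begin{aligned}
r_{\mathit{act}(v)}&=\tfrac12+\eta g-2Z-\psi_v-K(1-\varphi_v),\\
r_{\mathit{confirm}(v)}&=4Z-\tfrac12-K(1-\varphi_v),\\
r_{\mathit{leave}(v)}&=2\psi_v-\tfrac12,\\
r_{\mathit{branch}(v,\beta)}&=\theta_\beta(Z/\eta)-2\psi_{v,\beta}-K(1-\varphi_v),\\
r_{\mathit{leave}(v,\beta)}&=2\psi_{v,\beta}-\tfrac12 .
\end{aligned}$$
In $g$, each register is replaced by its representation divided by $\eta$.

**Lemma 11** *For sufficiently large $K$, this system has a run on every $x\in\mathfrak C^m$, with at most three steps per executed instruction. Its last step adds $1$, and in its last state $Z=\eta z$ holds for every register. Moreover, the coefficient of $U_a$ in $r_a$ is $-2$ for every role $a$.*

**Proof** The last claim is read off from the definitions. For the others we show the following invariant. When the flowchart reaches an instruction $v$, we have $\varphi_v=1$, all other $\varphi$ and all $\psi$ vanish, and $Z=\eta z$ for all registers. This holds for $U=0$. We first consider only the roles of $v$.

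Let $v$ be a reflection which changes $z$ to $z^+=g-z$. Put $h=\frac12+\eta(z^+-z)$, so that $\frac38\le h\le\frac58$. The potentials develop as follows.

| State | $Z$ | act | confirm | leave |
|---|---|---|---|---|
| on reaching $v$ | $\eta z$ | $h$ | $\le-\frac14$ | $-\frac12$ |
| after act has added $h$ | $\frac12+\eta z^+$ | $-h$ | $\ge\frac54$ | $-\frac12$ |
| after confirm has added $1$ | $\eta z^+$ | $-h$ | $\le-\frac14$ | $\frac32$ |

Finally, the leave role adds $1$. This resets $\psi_v$ and establishes the invariant for the successor.

Let $v$ be a test, and let $\beta$ be the top bit. Then $\mathit{branch}(v,\beta)$ has potential in $[1,2]$, and the other three roles have non-positive potential. It adds $1$, which lowers its own potential by $2$ and raises that of $\mathit{leave}(v,\beta)$ to $\frac32$. The latter role adds $1$ and establishes the invariant for the correct successor.

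It remains to consider the roles of the other instructions. Their leave roles have potential $-\frac12$. All their other potentials contain the term $-K$. The states described above lie in a bounded set which does not depend on $K$. So we can choose $K$ such that these potentials are at most $-1$. When *stop* is reached, this applies to all instructions. □

*Construct the core:* Let every hidden unit be labelled with a role. A unit with role $a$ gets the potential $r_a(U,x)$, where $U_{a'}$ is the total output of the earlier units with role $a'$. This is an affine combination of the inputs and of earlier hidden units.

**Lemma 12** *Whichever units fail, the vector $U$ after each unit is a state of the run on $x$. The run advances by one step at every working unit whose role is due, and nowhere else.*

**Proof** We use induction along the units. A failed unit outputs $0$, and so does a unit whose role is not due. A working unit whose role $a$ is due adds $\sigma(r_a(U,x))$ to $U_a$. □

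**Proof of Theorem 5** Apply the construction to $f_Q$ and the standard basis. By (F1) there are $q\le cm$ roles. By Lemmas 9 and 11 and by (F2), all runs have at most $t=O(L\log L)$ steps. Take $t+e$ consecutive *rounds* of hidden units, each containing every role once. Let the potentials of the output units be the functions $Z/\eta$ of the output stacks.

If at most $e$ units fail, at least $t$ rounds are intact. By Lemma 12, each intact round advances the run unless it has already ended. Hence the run ends, and the output potentials are the components of $f_Q(x)$. These lie in $[0,\frac12]$, where $\sigma$ is the identity. □

Random damage of any rate $p<1$, as in the experiment of [1], is covered as well. If units fail independently, a round is intact with probability $(1-p)^q$. By the Chernoff bound, a core with $\lceil2t(1-p)^{-q}\rceil$ rounds is then exact on all inputs with probability at least $1-\exp(-t/4)$.

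### 4.3. *Sigmoidal Units*

If a small error is allowed, the units need not be piecewise linear.

**Proposition 13** *For every $\delta>0$, Theorem 5 holds with logistic hidden units and the same number of units, if each output may deviate by at most $\delta$.*

**Proof** Let $\Lambda$ be large and $\eta=\exp(-\Lambda/6)$. The constants in this proof do not depend on $\Lambda$, on $x$ or on the failures. Give each act role the potential
$$4(\eta\tilde g-\Lambda Z)-\Lambda\psi_v-K_0\Lambda(1-\varphi_v).$$
Here $\tilde g=g$ if $v$ loads and $\tilde g=(\Lambda-1)g$ if $v$ clears, and $K_0$ is a large constant. In the other potentials, replace $\theta_\beta$ by $\theta_\beta-\frac12$ and multiply the result by $2\Lambda$. We can take $K=O(1/\eta)$. The coefficients are then $O(\Lambda)$ for act roles and $O(\Lambda/\eta)$ for the others.

Evaluate the new potentials in the states of the run from Lemma 11. A due act role has potential $4\eta(z^+-z)$, where the logistic function takes the value $h+O(\eta^3)$. Any other due role has potential at least $\Lambda$. A role which is not due has potential at most $-\Lambda+O(\Lambda\eta)$.

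Let $\Delta_j$ be the maximum distance between the vectors $U$ of the logistic and the saturated-linear core after $j$ units, under the same failures. Suppose $\Delta_j\le\eta^2$. Then the potential of the next unit deviates from the value just computed by $O(\Lambda\eta)$. If it is a working unit with a due act role, its output has error $O(\Lambda\Delta_j+\eta^3)$. Otherwise the error is at most $\exp(-\Lambda/2)=\eta^3$.

By induction, $\Delta_j\le(C_0\Lambda)^j\eta^3$ for a constant $C_0$. The induction applies for all $j\le N$ once $\Lambda$ is so large that $(C_0\Lambda)^N\eta\le1$. The outputs then deviate by $O(\Delta_N/\eta)=O(\eta)$. □

## 5. Recovering from Massive Damage

An adversary can stop the core of Section 4 by removing all units of one role. To prove Theorem 7, we let each unit take different roles in different steps of the recurrent network. Units now have *types*, and a *team* assigns a type to each role. The counter tries the teams in turn.

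The weights must serve all teams at once. For two different types, this will be possible because they belong to at most one common team. For equal types, we use that the coefficient of $U_a$ in $r_a$ is the same for all roles. The weights from the input units and to the output units require an adjustment of the role system.

*Choosing the teams* Insert $m$ *write instructions* before *stop*. They load new registers $z'_1,\dots,z'_m$ with linear functions to be specified below. Let $q$ be the resulting number of roles, which depends only on $m$. Put $i(a)=i$ if $a$ is the act role of the $i$-th read or write instruction, and $i(a)=1$ for all other roles.

The types are divided into *classes* $1,\dots,J$ of $\nu$ types each. A *team* is an injective map from roles to types for which there are distinct classes $\alpha_1,\dots,\alpha_m$ such that every role $a$ is mapped into class $\alpha_{i(a)}$. The next lemma is proved by the deletion method of [6].

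**Lemma 14** *For every $0<\gamma<1$ there are $J$, $\nu$ and a family of $R$ teams such that any two teams share at most one type, and every set of at least $\gamma J\nu$ types contains a team. For fixed $m$, the numbers $J$, $\nu$ and $R$ are polynomial in $1/\gamma$.*

**Proof** Let $J=\lceil4m/\gamma\rceil$ and $\pi=(\gamma/4)^{m+q}$. Draw a *candidate* by choosing distinct classes $\alpha_1,\dots,\alpha_m$ uniformly, and then independently a uniform type from class $\alpha_{i(a)}$ for each role $a$.

Let $X$ be a set of at least $\gamma J\nu$ types. It has density at least $\gamma/2$ in at least $\gamma J/2$ classes. Given the previous choices, each $\alpha_i$ is such a class with probability at least $(\gamma J/2-m)/J\ge\gamma/4$. Hence a candidate lies in $X$ with probability at least $\pi$.

Draw $R_0=\lceil8J\nu/\pi\rceil\le9J\nu/\pi$ independent candidates. By the Chernoff bound, fewer than $4J\nu$ of them lie in $X$ with probability at most $\exp(-J\nu)$. There are at most $2^{J\nu}$ sets $X$, and $J\nu\ge4$. So with probability greater than $\frac12$, every such set contains at least $4J\nu$ candidates.

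Call a non-injective candidate, or a pair of candidates sharing two types, a *defect*. The expected number of defects is at most
$$\frac{R_0q^2}{\nu}+\frac{R_0^2q^4}{\nu^2}\ \le\ \frac{9Jq^2}{\pi}+\frac{81J^2q^4}{\pi^2}\ =:\ B,$$
and $B$ does not depend on $\nu$. With probability at least $\frac12$ there are at most $2B$ defects. Take $\nu=\lceil B\rceil$, fix an outcome with both properties, and delete one candidate for each defect. Since $2B<4J\nu$, every set $X$ still contains a candidate. □

*Adapting the roles to a team* Apply the lemma with $\gamma=\varepsilon/2$. Assign to class $\alpha$ the vector $u(\alpha)=(1,\alpha,\dots,\alpha^{m-1})$. Consider team number $p$, with classes $\alpha_1,\dots,\alpha_m$. The vectors $u_i=u(\alpha_i)$ form a basis, and we use the flowchart for this basis. Its write instructions are chosen such that finally
$$\sum_{i=1}^m(z_i+z'_i)\,u_i+\Big(\sum_{\text{other registers }z}z\Big)u_1=f(x).$$
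The components of $f(x)$ are contents of registers, so this equation determines the $z'_i$ as linear functions of the other registers. Properties (F1)–(F4) are preserved. We use one sufficiently small $\eta$ for all teams.

In the last state of the run,
$$\sum_aU_a\,u_{i(a)}=\eta f(x)+d_p\tag{1}$$
for a vector $d_p$ which does not depend on $x$. Indeed, the act roles of a register $z$ have accumulated $\eta z$ plus half the number of reflections executed on $z$. This number is $1$ for each $z_i$ and $z'_i$. The remaining halves, and the contributions of all other roles, are multiples of $u_1$ whose sum is fixed by (F3).

We also want $r_a$ to depend on $x$ exactly through the term $\eta\,u_{i(a)}\cdot x$. For the act roles of the read instructions this is already the case. The other potentials are modified as follows.

- For confirm and leave roles, add $\eta\,u_1\cdot x$. This term has absolute value at most $\frac1{16}$. In the proof of Lemma 11, these potentials are always at most $-\frac14$ or at least $\frac54$, so no output changes.
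- For the remaining act roles and for branch roles, add $\eta\,u_{i(a)}\cdot x-Z_{i(a)}$, where $Z_i$ represents $z_i$. This term vanishes once the read instructions are complete. Before that, it is at most $\frac18$, while the potential is at most $-1$.

Thus the run is unchanged. So is the coefficient of $U_a$ in $r_a$. Let $t=O(s)$ bound the lengths of all runs.

*Constructing the core* Take $k=\lceil2Rt/\varepsilon\rceil$ rounds of hidden units, each containing every type once. The counter consists of inputs $\kappa_1,\dots,\kappa_{R-1}$ and the corresponding outputs. We add the constants $\kappa_0=1$ and $\kappa_R=0$. Team $p$ is *selected* if $\kappa_j=1$ for $j<p$ and $\kappa_j=0$ for $j\ge p$. The affine functions $\chi_j=\kappa_{j-1}-\kappa_j$ then satisfy $\chi_p=1$ and $\chi_j=0$ for $j\neq p$.

A hidden unit of type $\tau$ and class $\alpha$ has the following weights.

- Its weight vector on $x$ is $\eta\,u(\alpha)$.
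- Its weight on an earlier unit of type $\tau$ is $-2$.
- If some team maps $a$ to $\tau$ and $a'$ to $\tau'\ne\tau$, its weight on an earlier unit of type $\tau'$ is the coefficient of $U_{a'}$ in that team's potential $r_a$. There is at most one such team. If there is none, the weight is $0$.
- It receives $\sum_p\chi_p\,b_{p,\tau}$ from the counter. If team $p$ maps $a$ to $\tau$, then $b_{p,\tau}$ is the constant term of its potential $r_a$. Otherwise $b_{p,\tau}$ is so negative that the unit is silent whenever $p$ is selected.

Let $h_j$ be the output of hidden unit $j$ and $\alpha(j)$ its class. The $m$ ordinary output units get the vector of potentials
$$\rho=\frac1\eta\Big(\sum_jh_j\,u(\alpha(j))-\sum_p\chi_p\,d_p\Big).$$
Choose $K'$ such that $|\rho_1|\le K'-1$ always holds. The output unit for $\kappa_j$ gets the potential
$$K'(\kappa_j+\kappa_{j-1}-1)-\rho_1 .$$

**Proof of Theorem 7** Let $f=f_Q$, so that $s=O(L\log L)$. The number $N=kJ\nu$ of hidden units is as claimed. Consider a step with input $x\in\mathfrak C^m$ in which team $p$ is selected. Units whose types lie outside this team are silent. The others have exactly the potentials of its role system, so Lemma 12 applies.

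If the run ends, then $\rho=f(x)$ by (1), and the output is correct. Otherwise $U$ is componentwise at most its final value, and the last step of the run, which adds $1$, is missing. All components of all vectors $u(\alpha)$ are at least $1$. Hence every component of $\rho$ is at most $\frac12-\frac1\eta<-1$, and the output is $0=\iota(\emptyset)$. In both cases the next input lies in $\mathfrak C^m$.

The counter potentials are at least $1$ for $j<p$, at most $-1$ for $j>p$, and equal to $-\rho_1$ for $j=p$. So team $p$ stays selected if the run ends. If it does not end and $p<R$, team $p+1$ is selected next.

Let $S$ be a set of at least $\varepsilon N$ units which never fail. In at least $\varepsilon k/2$ rounds, $S$ contains at least a fraction $\varepsilon/2$ of the units. By Lemma 14, it contains a complete team in each of these rounds. Hence some team $p^*$ lies completely in $S$ in at least $\varepsilon k/(2R)\ge t$ rounds. Whenever $p^*$ is selected, the run ends, regardless of the input and of the other failures.

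The counter starts at team $1$ and therefore never passes $p^*$. Every exceptional step advances it, so there are fewer than $R$ such steps. □

Both constructions use $Q$ only through its stack program, and the last proof allows an arbitrary input from $\mathfrak C^m$ in every step. Furthermore, $\sum_l\beta_lb^{-l}$ is linear in the bits $\beta_l$, so these may be supplied on separate input units. Lemma 9 thus gives the following.

**Corollary 15** *Every Boolean circuit of fan-in two with $L$ inputs and gates is computed by a core with $O(L\log^2L)$ hidden units, despite the failure of any set containing at most an absolute constant fraction of them. The output bits appear as the digits of one number. With a counter and a bounded number of exceptional steps as in Theorem 7, any fixed positive fraction of surviving hidden units suffices.*

## 6. Lower Bounds

We turn to Theorem 6. The idea for part (i) is to determine which vectors the units after a given position can still add to the output, if some of them may fail.

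**Proof of Theorem 6** Call $x\in\mathfrak C^m$ *admissible* if all components of $f_Q(x)$ are positive. These components lie in $(0,1)$, so the output potentials must equal $f_Q(x)$. Write the vector of these potentials as $Ax+a_0+\sum_jh_jc_j$, where $c_j\in\mathbb R^m$ contains the output weights of hidden unit $j$. Put $y(x)=f_Q(x)-Ax-a_0$. For admissible $x$ and at most $e$ failures, we then have
$$\sum_{j=1}^Nh_jc_j=y(x).\tag{2}$$

The vectors $y(x)$ with admissible $x$ span $\mathbb R^m$. To see this, let $\lambda$ be a linear functional which vanishes on them. Changing one atom of level greater than $n$ changes a single component of $x$ and leaves $f_Q(x)$ unchanged. This can be done in each dimension, so $\lambda A=0$. Then $\lambda$ is constant on the values $f_Q(x)$ with admissible $x$, and non-degeneracy gives $\lambda=0$.

(i) For $0\le j\le N$ and $0\le k\le e$, define subspaces by $V_{-1}(j)=\mathbb R^m$, $V_k(N)=\{0\}$ and
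$$V_k(j-1)=V_{k-1}(j)\cap\big(V_k(j)+\mathbb Rc_j\big).$$
By downward induction on $j$, we have $V_k(j)\subseteq V_{k-1}(j)$ and therefore
$$V_k(j-1)=V_k(j)+\big(V_{k-1}(j)\cap\mathbb Rc_j\big).$$
In passing from $j$ to $j-1$, the dimension of $V_k$ thus grows by at most one. It grows only if $c_j\in V_{k-1}(j)\setminus V_k(j)$, which holds for at most one $k$. Consequently,
$$\sum_{k=0}^e\dim V_k(0)\le N.\tag{3}$$

We claim that $y(x)-\sum_{l\le j}h_lc_l\in V_k(j)$ whenever $x$ is admissible and at most $e-k$ of the first $j$ units fail. For $j=N$ this is (2). Suppose that it holds for $j$, and consider the corresponding vector after $j-1$ units. It does not depend on whether unit $j$ fails. Letting unit $j$ work shows that it lies in $V_k(j)+\mathbb Rc_j$. If $k\ge1$, letting unit $j$ fail shows that it lies in $V_{k-1}(j)$, and for $k=0$ this is trivial. The claim follows.

In particular, $V_e(0)$ contains $y(x)$ for all admissible $x$. Hence $V_k(0)=\mathbb R^m$ for all $k\le e$, and (3) gives $N\ge m(e+1)$.

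For the remaining parts, fix an admissible $x$ with $y(x)\ne0$. Say that unit $j$ *contributes* under a set $D$ of failures if $h_jc_j\ne0$. By (2), some unit contributes whenever $|D|\le e$.

(ii) Let $j$ contribute under $D$, where $|D|<e$. If $j$ fails in addition, (2) still holds. So the term $h_{j'}c_{j'}$ of some proper descendant $j'$ of $j$ changes, and $j'$ contributes under $D$ or under $D\cup\{j\}$. Starting from $D=\emptyset$, we can apply this argument $e$ times. It yields $e+1$ units on a path.

(iii) Let $j$ contribute under $D$, and let $O$ be the set of hidden units which read $j$. Suppose $|O|<e-|D|$. Then (2) holds both under $D\cup O$ and under $D\cup O\cup\{j\}$. Unit $j$ still contributes in the first case. No working hidden unit reads it, so all other hidden outputs agree in the two cases. This is a contradiction, and hence $|O|\ge e-|D|$.

Now choose $j_0,\dots,j_e$ successively such that $j_k$ contributes under $\{j_0,\dots,j_{k-1}\}$. These units are distinct, and together they have at least $\sum_{k=0}^e(e-k)=e(e+1)/2$ connections to hidden units. □

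By part (ii), an ordinary core with one hidden layer cannot remain exact under every single failure. By part (i), Theorem 7 cannot hold without exceptional steps when $\varepsilon\le1-1/m$, because a core whose counter is in its initial state is an ordinary core.

**Example 16** For $P_n$ from Example 2 with $n\ge2$, no core remains exact under every loss of half of its hidden units. Theorem 5 achieves a fraction which does not depend on $n$, and Theorem 7 achieves 99 percent, both with $O(n\log n)$ hidden units.

A winner-take-all layer as in [1] is not covered by Definition 4. There, however, each unit can produce only one output vector, so each of the $2^{2n-1}$ values of $f_{P_n}$ needs $e+1$ units. The fraction of failures under which such a layer is guaranteed to remain exact is therefore below $2^{1-2n}$. ⋆

## 7. Further Work

We have not optimized the constants, and they are large. For cores which are never wrong, the critical fraction of failures lies between $1/(cm)$ and $1/m$, and its exact value is open. For $m=1$, we do not know whether Theorem 7 holds without the counter.

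Like the Cantor embedding itself, our cores trade units for numerical precision: a register carries up to $O(L\log L)$ significant digits. They are not designed for analog noise of fixed size, or for faulty units which send wrong values. The proofs also use saturation to produce exact constants, so they do not cover rectified linear units. Finally, the weights are constructed and not learned. It would be interesting to know whether training with randomly removed units can lead to a similar organization.

## 8. Related Work

Reliable computation with unreliable components goes back to [13], where faults are random and independent. Noisy analog neurons are treated in [19]. For feed-forward networks, [14] studies the replication of hidden units and the redundancy needed against single faults, and [5] bounds the output error caused by failures. In [2], recurrent connections compensate for lost neurons in the representation of signals. The experiments in [18] show that residual networks often tolerate the deletion of layers.

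Worst-case faults have been studied for Boolean circuits. In [7], a constant fraction of each level may be faulty, and correctness is required only in a relaxed sense. In [4,10], a bounded fraction of the gates on each path may be short-circuited. These fault models differ from ours, and the gates carry single bits. We are not aware of an earlier network construction of almost linear size which computes general functions exactly after the worst-case removal of a constant fraction of all its hidden units.

Several of our ingredients are known. Stacks in saturated-linear units are due to [16]. That surviving processors take over unfinished work is the principle of [11], where each processor is a complete computer with access to a reliable shared memory. Here, weighted sums take the place of that memory, and each unit evaluates only one of them. Switching to an intact subnetwork is the usual approach to defect tolerance (see [17]). In Theorem 7, the network finds such a subnetwork by itself, without any rewiring.

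## 9. Conclusion

For deep cores with saturated-linear units, exact arithmetic and reliable input and output units, we have shown the following.

(i) For fixed $m$, the meaning function of a finite ground program can be computed exactly by almost linearly many hidden units, of which any fraction $1/(2cm)$ may be removed.

(ii) For non-degenerate programs, the fraction $1/m$ cannot be reached, and tolerating a constant fraction requires linear depth and quadratically many connections.

(iii) With a counter of constant size, any fixed positive fraction of the hidden units suffices, at the cost of a bounded number of steps.

(iv) The damaged network still generates the model of an acyclic first-order program up to the chosen level, without any retraining.
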